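# On the width of ReLU autoencoders for group-sparse data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoencoders with a group-sparse ReLU have been observed to outperform ReLU autoencoders of the same size. We ask whether extra width can close this gap. Consider denoising a signal whose groups have size $d$, are active with probability $p\to0$, and have signal-to-noise ratio $\rho$ per coordinate. A group-sparse autoencoder with one unit per atom is asymptotically optimal once $d$ exceeds a constant multiple of $\log(1/p)$. We prove that when $d\ll\log^2(1/p)$, a tied ReLU autoencoder of *any* width explains a vanishing fraction of the variance. When $d\gg\log^2(1/p)$, the number of units per atom that it needs is $p^{-\alpha+o(1)}$, where $\alpha=\min\{(1+\rho)/(2\rho),1/\rho\}$. For untied networks with arbitrary scalar activations the exponent is $\min\{1,1/\rho\}$. This last lower bound allows arbitrary weights when $\rho\le1$, and assumes a quasi-polynomial limit on the cancellation between units when $\rho>1$.

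## 1 Introduction

In a network obtained by unfolding a sparse coding algorithm (Gregor and LeCun, 2010), the activation expresses a prior on the code. Ordinary sparsity leads to ReLU autoencoders with tied weights, whose gradients were analyzed by Rangamani et al. (2018) and Nguyen et al. (2019). Group sparsity (Yuan and Lin, 2006) leads to the *Group ReLU*, which thresholds the norm of a block of units. Theodosis et al. (2021) studied the resulting autoencoder. On noisy group-sparse data, they found that it recovers supports and dictionaries better than a ReLU autoencoder. Block activations have since been proposed for interpreting large models (Dalili and Mahdavi, 2026; Fel et al., 2026).

A comparison at equal size leaves open what a larger ReLU network can do. Block thresholding is known to improve on coordinate-wise thresholding (Cai, 1999; Donoho et al., 2013). A wide network, however, need not work coordinate by coordinate. It can probe each group along many directions, share units among groups, and let the errors of different units cancel.

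This leads to our question: *how many scalar units does it take to do the work of a Group ReLU?* Our contributions are the following.

**No width suffices for tied networks.** For group sizes between $\log(1/p)$ and $\log^2(1/p)$, the group-sparse autoencoder is asymptotically optimal. Every tied autoencoder with monotone scalar activations is asymptotically no better than the zero estimator.

**Lower bounds for every scalar activation.** We bound the variance that a network with one hidden layer can explain per unit. The bounds allow dense codes, untied weights and overcomplete dictionaries.

**Sharp exponents.** For larger groups and orthogonal dictionaries, we construct ReLU networks that match the lower bounds. Tying the weights has a polynomial cost when $\rho<1$.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of matrices, $\|\cdot\|$ for the Euclidean norm, and $\otimes$ for the Kronecker product. The density of $\mathcal N(0,s)$ is $\mathcal N_s$, and $\xi$ is a standard Gaussian variable. Positive constants $c,C$ depend only on $\rho$ and may change between lines.

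## 2 Group-sparsity in denoising

### 2.1 Noisy group-sparse generative model

Let $A^*=[A_1^*\ \cdots\ A_\Gamma^*]\in\mathbb R^{n\times m}$, where $m=\Gamma d$ and $A_g^{*T}A_g^*=I_d$. We observe

$$y=u+z,\qquad u=\sum_{g\in S}A_g^*x_g^*.\tag{1}$$

Each group belongs to the support $S$ independently with probability $p$. The active codes $x_g^*\sim\mathcal N(0,\rho I_d)$ and the noise $z\sim\mathcal N(0,I_n)$ are independent, and $x_g^*=0$ for $g\notin S$. This is a Bernoulli–Gaussian version of the noisy model of Theodosis et al. (2021). Put

$$L=\log(1/p),\quad P_g=A_g^*A_g^{*T},\quad \beta=\|A^*\|_2^2,\quad \mu=\max_{g\ne h}\|A_g^{*T}A_h^*\|_2 .$$

Given $S$, the observation is Gaussian with covariance $\Sigma_S=I+\rho\sum_{g\in S}P_g$. We call the dictionary *orthogonal* if $A^{*T}A^*=I$.

### 2.2 Explained variance

A wide network can copy its input, so we compare its output with the clean signal. Since $\mathbb E\|u\|^2=\rho pm$, an estimator $F$ explains the fraction

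$$\mathcal R(F)=1-\frac{\mathbb E\|F(y)-u\|^2}{\rho pm}$$

of the variance. Let $q=\rho/(1+\rho)$. For an orthogonal dictionary, $\mathbb E[u\mid y,S]=q\sum_{g\in S}P_gy$, and therefore

$$\mathcal R(F)=q-\frac1{\rho pm}\,\mathbb E\Big\|F(y)-q\sum_{g\in S}P_gy\Big\|^2\le q.\tag{2}$$

In asymptotic statements $\rho$ is fixed, $p\to0$, and everything else may depend on $p$. A sequence of estimators **succeeds** if $\mathcal R\to q$, and **fails** if $\limsup\mathcal R\le0$.

## 3 Group-sparse autoencoders and width

### 3.1 Three architectures

The *group-sparse autoencoder* has $m$ hidden units and computes

$$F(y)=\sum_gA_g\,\sigma_\lambda(A_g^Ty),\qquad \sigma_\lambda(x)=\Big(1-\frac\lambda{\|x\|}\Big)_+x .$$

A *scalar network* of width $K$ computes

$$F(y)=v_0+\sum_{i=1}^KF_i(y),\qquad F_i(y)=v_i\,\phi_i(w_i^Ty),\qquad\|w_i\|=1.$$

Each unit has its own activation $\phi_i$, which absorbs its scale and bias.

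A scalar network is *tied* if $v_i=w_i$ and $\phi_i$ is nondecreasing for all $i\ge1$. This class contains the autoencoders $A\operatorname{ReLU}(A^Ty-b)$ for all $A$ and $b$, as well as their soft-threshold, JumpReLU and sigmoid variants.

### 3.2 Theoretical analysis

We first record what the group-sparse autoencoder achieves. We then associate a holomorphic function with each scalar network, bound it on two discs, and interpolate between the bounds.

**Assumptions.** We assume $0<p\le1/2$ and $\mathbb E\,\phi_i(w_i^Ty)^2<\infty$. Define

$$\|F\|_S^2=\mathbb E\big[\|F-\mathbb E[F\mid S]\|^2\,\big|\,S\big],\qquad\|F\|_\circ^2=\mathbb E\|F\|_S^2 .$$

If $\|F\|_\circ=0$ then $\mathcal R(F)\le0$, so we exclude this case. We measure the cancellation between units by $\kappa$, and define a related factor $\Xi$:

$$\kappa=\frac{\sum_i\|F_i\|_\circ}{\|F\|_\circ}\ge1,\qquad \Xi=\min\Big\{\frac1p,\ \exp\big(C\sqrt{\log(\kappa/p)}\big)\Big\}.$$

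Thus $\Xi=p^{-o(1)}$ whenever $\log\kappa=o(L^2)$. This condition is mild. We have $\|F_i\|_\circ\le\|v_i\|\operatorname{Lip}(\phi_i)\sqrt{1+\rho\beta}$ and $\|F\|_\circ\ge\mathcal R(F)\sqrt{\rho pm}/2$. Hence $\log\kappa=O(L)$ for any ReLU network with $\mathcal R\ge c$, provided that the dimensions, width and weights are polynomial in $1/p$.

**The group-sparse benchmark.** The following is proved in Appendix A.

**Proposition 1 (One unit per atom).** *Suppose that $d\ge CL$, $\beta=O(1)$ and $\mu\to0$. Then a group-sparse autoencoder whose weights are a multiple of $A^*$ succeeds.*

**The response of a network.** The *mean slope* of an activation $\phi$ at variance $s$ is

$$\psi(s)=-\int\phi\,\mathcal N_s' .$$

For Lipschitz $\phi$ this equals $\mathbb E\,\phi'(\sqrt s\,\xi)$. Let $\psi_i$ be the mean slope of $\phi_i$, and let $a_{ig}=\|P_gw_i\|^2$. The *response* of the network is

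$$f(t)=\sum_g\sum_i\langle v_i,P_gw_i\rangle\ \mathbb E\,\psi_i\big(w_i^T\Sigma_{S\setminus\{g\}}w_i+t\,a_{ig}\big).$$

Its $g$-th term is the gain along group $g$ when that group has signal variance $t$. So $t=0$ describes a silent group and $t=\rho$ an active one.

Gaussian conditioning gives $\mathbb E[u\,\phi_i(w_i^Ty)\mid S]=\rho\sum_{g\in S}P_gw_i\,\psi_i(w_i^T\Sigma_Sw_i)$. Hence $\mathbb E\langle F,u\rangle=\rho p f(\rho)$. Since $2\mathbb E\langle F,u\rangle-\mathbb E\|F\|^2\le(\mathbb E\langle F,u\rangle)^2/\|F\|_\circ^2$, we obtain

$$\mathcal R(F)\le\frac{\rho p}{m}\cdot\frac{f(\rho)^2}{\|F\|_\circ^2}.\tag{3}$$

The function $f$ is holomorphic on the disc $|t-\rho|<1+\rho$. This fact and the next three statements are proved in Appendix B.

**Proposition 2 (Bounds from silent groups).** *For complex $|t|<1$,*

$$|f(t)|\le\frac{\beta\sqrt K\,\|F\|_\circ}{(1-p)(1-|t|^2)^{3/4}},\qquad\text{and}\qquad|f(0)|\le\frac{\beta\sqrt m\,\|F\|_\circ}{1-p}.$$

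**Proposition 3 (Bounds from active groups).** *For complex $t$ with $\zeta=|t-\rho|/(1+\rho)<1$,*

$$|f(t)|\le\frac{\sqrt{\beta^3K\Xi/p}\;\|F\|_\circ}{(1-\zeta)^{3/2}},\qquad\text{and}\qquad|f(t)|\le\frac{\beta\sqrt{m/p}\;\|F\|_\circ}{(1-\zeta^2)^{(d+1)/2}}.$$

**Lemma 1 (Consequences of tying).** *A tied network satisfies $\sum_i\|F_i\|_\circ^2\le(1+\rho\beta)\|F\|_\circ^2$. Moreover, for $\rho<t<1+2\rho$,*

$$(1+\rho)f(\rho)^2\le\big(f(0)^2\big)^{1-\theta_t}\big((1+t)f(t)^2\big)^{\theta_t},\qquad\theta_t=\frac{\rho(1+t)}{t(1+\rho)}.\tag{4}$$

**Width lower bounds.** These estimates give two non-asymptotic theorems. They hold for every $d$ and every dictionary, and are proved in Appendix C.

**Theorem 1 (Scalar networks).** *Every scalar network of width $K$ satisfies*

$$\mathcal R(F)\le\frac{\rho\beta^2}{(1-p)^2(1-\rho^2)^{3/2}}\cdot p\,\frac Km\qquad\text{if }\rho<1,$$

$$\mathcal R(F)\le C\beta^3L^3\,\Xi^{1-1/\rho}\cdot p^{1/\rho}\,\frac Km\qquad\text{if }\rho\ge1.$$

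Because $\Xi\le1/p$, the theorem gives a polynomial gap for every $\rho<2$ with no condition on the weights.

**Theorem 2 (Tied networks).** *Every tied network of width $K$ satisfies the following.*

*(a) Regardless of $K$, $\ \mathcal R(F)\le C\beta^2\exp(-c\min\{L,L^2/d\})$.*

*(b) If $\rho<t<1$, then $\ \mathcal R(F)\le4\beta^2p\,\Big(\dfrac{2K}{(1-t^2)^{3/2}\,m}\Big)^{\theta_t}$.*

*(c) If $\rho\ge1$, then $\ \mathcal R(F)\le\beta^4e^{C\sqrt L}\,p^{1/\rho}K/m$.*

The idea behind (a) is as follows. The gain of a useful network must grow by a factor of about $p^{-1/2}$ between a silent and an active group. By (4), a tied network cannot stop this growth at $t=\rho$. The energy of an active group has relative fluctuations of order $d^{-1/2}$, so the gain fluctuates by a factor $\exp(cL/\sqrt d)$.

Our main result shows that these bounds give the right exponents. Define

$$\alpha_{\rm tied}=\min\Big\{\frac{1+\rho}{2\rho},\frac1\rho\Big\},\qquad\alpha_{\rm free}=\min\Big\{1,\frac1\rho\Big\}.$$

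**Theorem 3 (The price of scalar activations).** *Let the dictionary be orthogonal and fix $0<\varepsilon<1$.*

*(a) If $d=o(L^2)$, tied networks fail at every width.*

*(b) Tied networks with $K\le m\,p^{-\alpha_{\rm tied}+\varepsilon}$ fail. If $d/L^2\to\infty$, a tied ReLU autoencoder with $K\le m\,p^{-\alpha_{\rm tied}-\varepsilon}$ succeeds.*

*(c) Scalar networks with $K\le m\,p^{-\alpha_{\rm free}+\varepsilon}$ fail, provided that $\rho\le1$ or $\log\kappa=o(L^2)$. If $d/L^2\to\infty$, a ReLU network with $K\le m\,p^{-\alpha_{\rm free}-\varepsilon}$ succeeds.*

*The statements of failure hold for all dictionaries with $\beta=O(1)$.*

The proof is in Appendix D. For example, take $\rho=1/3$, $p=1/\Gamma$ and $d\gg\log^2\Gamma$. The group-sparse autoencoder uses $d\,\Gamma$ units. The best untied scalar network needs $d\,\Gamma^{2+o(1)}$, and the best tied one needs $d\,\Gamma^{3+o(1)}$.

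**Comparison with prior work.**

**(a)** Theodosis et al. (2021) compare the two activations through experiments and through sufficient conditions for support recovery. Dalili and Mahdavi (2026) justify blocks under a budget on the number of active latents. Our lower bounds impose no such budget. The limits for shallow autoencoders of Shevchenko et al. (2023) concern the compression of Gaussian data.

**(b)** Radial functions underlie the depth separations of Eldan and Shamir (2016) and Safran and Shamir (2017). On the other hand, Lipschitz radial functions on the unit ball need only polynomial width at constant accuracy (Safran et al., 2019). These results concern a single scalar output, and do not determine the cost of many groups that may share units. We know of no earlier sharp width exponents for this problem, and of no counterpart to Theorem 3(a).

**(c)** Several of our tools are standard. Hermite expansions turn shallow networks into low-rank tensors (Ge et al., 2018; Mondelli and Montanari, 2019). Flattening such tensors is the catalecticant method, which Reznick (1992) applied to powers of quadratic forms. The constructions sample directions as in Barron (1993). The change of regime at variance ratio $1+\rho=2$ also occurs in the detection of sparse mixtures (Cai et al., 2011). Our contribution to the method is the response function, its bounds on the two discs, and the interpolation between them.

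## 4 Conclusions

We determined how much width a scalar activation needs to match a Group ReLU in denoising. The cost is polynomial in $1/p$ for large groups. For tied networks and groups of intermediate size, no width is enough.

Some cases remain open. For untied networks with $\rho>1$, we do not know whether the condition on $\kappa$ can be removed. Our matching constructions require an orthogonal dictionary and $d\gg L^2$. The results concern what networks can represent, so the lower bounds apply to every training procedure, but the constructions carry no training guarantee. They also do not explain the gains that Theodosis et al. (2021) observed at $d=2$.

## Appendix A: The group-sparse benchmark

**Proof of Proposition 1.** Set

$$R=\sqrt{(1+\rho)d},\qquad\Delta=(R-\sqrt d)/3,\qquad\tau=R-\Delta,\qquad\eta^2=qR/\Delta .$$

The number $\eta$ depends only on $\rho$. With $A=\eta A^*$ and $\lambda=\eta\tau$, the autoencoder is $F(y)=\eta^2\sum_gA_g^*\sigma_\tau(A_g^{*T}y)$.

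Write $A_g^{*T}y=x_g^*+z_g+\chi_g$, where $z_g=A_g^{*T}z$ and $\chi_g=\sum_{h\ne g}A_g^{*T}A_h^*x_h^*$. The cross-term $\chi_g$ is independent of $1_{g\in S}$. Given $S$, it is Gaussian with $\mathbb E[\|\chi_g\|^2\mid S]=\rho\sum_{h\in S\setminus\{g\}}\|A_g^{*T}A_h^*\|_F^2$. Each squared norm here is at most $\mu^2d$, and their sum over all $h$ is at most $\beta d$. Hence

$$\mathbb E\|\chi_g\|^2\le\rho p\beta d,\qquad\mathbb E\|\chi_g\|^4\le3\rho^2d^2(p^2\beta^2+p\mu^2\beta)=o(pd^2).$$

Let $e_g=\eta^2\sigma_\tau(A_g^{*T}y)-q1_{g\in S}(x_g^*+z_g)$.

Suppose that $g\in S$. The map $\sigma_\tau$ is 1-Lipschitz, and $\eta^2\sigma_\tau(x)=qx$ when $\|x\|=R$. Thus

$$\|e_g\|\le C\big|\|x_g^*+z_g\|-R\big|+C\|\chi_g\|,$$

which has mean square at most $C(1+p\beta d)=o(d)$.

Suppose that $g\notin S$. Then

$$\|e_g\|\le\eta^2\big(\|z_g\|-\sqrt d-\Delta\big)_++\eta^2\|\chi_g\|^2/\Delta .$$

By Gaussian concentration its mean square is at most $Ce^{-cd}+o(pd)$, which is $o(pd)$ when $d\ge CL$.

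It follows that $\mathbb E\|\sum_gA_g^*e_g\|^2\le\beta\sum_g\mathbb E\|e_g\|^2=o(pm)$. With $P_S=\sum_{g\in S}P_g$, we have

$$F(y)-u=qP_Sz-(1-q)u+\sum_gA_g^*e_g .$$

Since $\mathbb E\|P_S\|_F^2=pm(1+O(p\beta))$, the mean squared error is $pm\,(q^2+(1-q)^2\rho+o(1))=pm\,(q+o(1))$. Therefore $\mathcal R\to1-q/\rho=q$. ∎

## Appendix B: Bounds on the response

### Hermite expansion

Let $h_k=\mathrm{He}_k/\sqrt{k!}$ be the orthonormal Hermite polynomials, and put $\hat\phi_k(s)=\mathbb E[\phi(\sqrt s\,\xi)h_k(\xi)]$.

If $\phi\in L^2(\mathcal N_s)$, Cauchy–Schwarz shows that the integral defining $\psi(s')$ converges locally uniformly on $\operatorname{Re}(1/s')>1/(2s)$. This region is the disc $|s'-s|<s$, so $\psi$ is holomorphic there. The heat equation $\partial_s\mathcal N_s=\frac12\mathcal N_s''$ gives

$$\frac{\psi^{(j)}(s)}{j!}=\omega_j\,s^{-j-1/2}\,\hat\phi_{2j+1}(s),\qquad\omega_j=\frac{\sqrt{(2j+1)!}}{2^jj!}.\tag{5}$$

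Since $\omega_j^2=\prod_{l=1}^j(1+\frac1{2l})$, we have

$$1\le\omega_j^2\le j+1,\qquad\sum_{j\ge0}\omega_j^2x^j=(1-x)^{-3/2}\quad(|x|<1).\tag{6}$$

Fix $S$. Let $s_i=w_i^T\Sigma_Sw_i\ge1$, and let $c_{ij}=s_i^{-j-1/2}\,\hat\phi_{i,2j+1}(s_i)$. Define a square matrix with $\Gamma\times\Gamma$ blocks by

$$N_j=\sum_ic_{ij}\,\ell_{ij}r_{ij}^T,\qquad\ell_{ij}=\bigoplus_gA_g^{*T}v_i\otimes(A_g^{*T}w_i)^{\otimes j},\qquad r_{ij}=\bigoplus_g(A_g^{*T}w_i)^{\otimes(j+1)}.$$

It has rank at most $K$, and it depends on $S$ only through the $c_{ij}$. Its $g$-th diagonal block has trace $\sum_ic_{ij}\langle v_i,P_gw_i\rangle a_{ig}^j$. Let $D_S$ be the coordinate projection onto the blocks in $S$.

The set $S\setminus\{g\}$ is independent of $1_{g\in S}$. In the definition of $f$, we may therefore condition the $g$-th term either on $g\notin S$ or on $g\in S$. Expanding $\psi_i$ at $s_i$ by (5) gives, respectively,

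$$f(t)=\frac1{1-p}\,\mathbb E\sum_j\omega_j\,t^j\operatorname{tr}\big(N_j(I-D_S)\big),\qquad|t|<1,\tag{7}$$

$$f(t)=\frac1p\,\mathbb E\sum_j\omega_j\,(t-\rho)^j\operatorname{tr}(D_SN_jD_S),\qquad|t-\rho|<1+\rho.\tag{8}$$

The expansions converge because $s_i\ge a_{ig}$ always, and $s_i\ge(1+\rho)a_{ig}$ when $g\in S$. The expectations are finite sums. In particular, (8) shows that $f$ is holomorphic on the larger disc.

**Lemma 2 (Frobenius bounds).** *For each $S$ there are numbers $e_j\ge0$ with $\sum_je_j^2\le\|F\|_S^2$ such that*

$$\|N_j\|_F\le\beta e_j,\qquad\|D_SN_j\|_F\le\frac{\beta e_j}{(1+\rho)^{j/2}},\qquad\|D_SN_jD_S\|_F\le\frac{\beta e_j}{(1+\rho)^j}.$$

*Proof.* Put $\tilde w_i=\Sigma_S^{1/2}w_i$ and

$$M_j=\sum_ic_{ij}\,(v_i\otimes\tilde w_i^{\otimes j})(\tilde w_i^{\otimes(j+1)})^T,\qquad e_j=\|M_j\|_F .$$

Jointly Gaussian standard variables with correlation $r$ satisfy $\mathbb E\,h_k(\xi)h_l(\xi')=1_{k=l}\,r^k$. So $e_j^2$ is the squared norm of the Hermite component of $F$ of degree $2j+1$, given $S$. This proves $\sum_je_j^2\le\|F\|_S^2$.

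Let $B_g=\Sigma_S^{-1/2}A_g^*$. The $(g,h)$ block of $N_j$ equals $(A_g^*\otimes B_g^{\otimes j})^TM_j\,B_h^{\otimes(j+1)}$. If $\|B_g\|_2^2\le b$ for all $g$ in a set $T$, then

$$\sum_{g\in T}P_g\otimes(B_gB_g^T)^{\otimes j}\preceq\beta b^jI,\qquad\sum_{g\in T}(B_gB_g^T)^{\otimes(j+1)}\preceq\beta b^jI .$$

Thus the left and right factors, restricted to $T$, each have spectral norm at most $\sqrt{\beta b^j}$. We may take $b=1$ when $T$ contains all groups. We may take $b=1/(1+\rho)$ when $T=S$, since $\Sigma_S\succeq I+\rho P_g$ for $g\in S$. ∎

### Proofs of Propositions 2 and 3 and Lemma 1

We repeatedly use $|\operatorname{tr}N|\le\sqrt{\operatorname{rank}N}\,\|N\|_F$.

**Proof of Proposition 2.** The $j$-th trace in (7) has absolute value at most $\beta\sqrt K\,e_j$. Apply Cauchy–Schwarz in $j$, then (6), then $\mathbb E\|F\|_S\le\|F\|_\circ$. At $t=0$ only $N_0$ appears, and it is an $m\times m$ matrix. ∎

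**Proof of Proposition 3.** We begin with the second inequality. The blocks of $r_{ij}$ are symmetric tensors, so

$$\operatorname{rank}(D_SN_jD_S)\le|S|\binom{d+j}{j+1}=\frac{|S|\,d}{j+1}\binom{d+j}j .$$

By Lemma 2, Cauchy–Schwarz and (6), the sum in (8) has absolute value at most

$$\beta\sqrt{|S|d}\,\|F\|_S\Big(\sum_j\binom{d+j}j\zeta^{2j}\Big)^{1/2}=\frac{\beta\sqrt{|S|d}\,\|F\|_S}{(1-\zeta^2)^{(d+1)/2}} .$$

Average over $S$, using Cauchy–Schwarz and $d\,\mathbb E|S|=pm$.

For the first inequality, let $T_j=(1+\rho)^j\,\mathbb E|\operatorname{tr}(D_SN_jD_S)|$. By (6) and (8), it suffices to prove that

$$T_j^2\le\beta^3pK\,\Xi\,\|F\|_\circ^2\qquad\text{for all }j.\tag{9}$$

The rank bound gives $T_j^2\le\beta^2K\|F\|_\circ^2$, which is (9) with $1/p$ in place of $\Xi$. To gain the factor $p$, we use two further estimates.

*Low degrees.* Let $\Pi$ be the orthogonal projection onto the span of $r_{1j},\dots,r_{Kj}$. It does not depend on $S$, and $N_j=N_j\Pi$. Hence

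$$|\operatorname{tr}(D_SN_jD_S)|\le\|D_SN_j\|_F\,\|\Pi D_S\|_F,\qquad\mathbb E\|\Pi D_S\|_F^2=p\operatorname{tr}\Pi\le pK .$$

Lemma 2 now gives

$$T_j^2\le\beta^2pK\,(1+\rho)^j\,\|F\|_\circ^2.\tag{10}$$

*High degrees.* For $j\ge1$, let $\delta=(p/\kappa)^{1/j}/(1+\rho)$. Call unit $i$ *near* $S$ if $a_{ig}\ge\delta$ for some $g\in S$. Since $\sum_ga_{ig}\le\beta$, the number $k_S$ of near units satisfies $\mathbb E\,k_S\le p\beta K/\delta$.

Every other unit satisfies

$$\|D_Sr_{ij}\|^2\le\beta\delta^j,\qquad\|D_S\ell_{ij}\|^2\le\beta\delta^j\|v_i\|^2,\qquad|c_{ij}|\,\|v_i\|\le\|F_i\|_S .$$

Together, these units contribute to $(1+\rho)^jD_SN_jD_S$ a matrix of nuclear norm at most

$$X_S=\frac{\beta p}\kappa\sum_i\|F_i\|_S .$$

By Minkowski's inequality, $(\mathbb EX_S^2)^{1/2}\le\beta p\|F\|_\circ$. The near units contribute a matrix of rank at most $k_S$ and, by Lemma 2, of Frobenius norm at most $\beta e_j+X_S$. Therefore

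$$T_j\le\mathbb E\big[\sqrt{k_S}\,(\beta e_j+X_S)+X_S\big]\le3\beta\sqrt{p\beta K/\delta}\;\|F\|_\circ .$$

Substituting the value of $\delta$,

$$T_j^2\le9(1+\rho)\,\beta^3pK\,(\kappa/p)^{1/j}\,\|F\|_\circ^2.\tag{11}$$

Use (10) for $j\le\sqrt{\log(\kappa/p)}$ and (11) for larger $j$. This proves (9). ∎

**Proof of Lemma 1.** Given $S$, the conditional mean of $\phi_l(w_l^Ty)$ given $w_i^Ty$ is monotone, in the direction given by the sign of $w_i^T\Sigma_Sw_l$. By Chebyshev's association inequality, every term of the following sum is nonnegative:

$$\mathbb E\big[\|\Sigma_S^{1/2}(F-\mathbb E[F\mid S])\|^2\,\big|\,S\big]=\sum_{i,l}w_i^T\Sigma_Sw_l\ \operatorname{Cov}\big(\phi_i(w_i^Ty),\phi_l(w_l^Ty)\mid S\big).$$

The diagonal terms sum to at least $\sum_i\|F_i\|_S^2$. The left side is at most $(1+\rho\beta)\|F\|_S^2$. Averaging over $S$ proves the first claim.

For the second claim, Tonelli's theorem gives $\psi_i(s)=\int\mathcal N_s\,d\phi_i$, where $d\phi_i$ is a positive measure. The response is a nonnegative combination of terms $\psi_i(s+ta)$ with $0<a\le1\le s$. Put $b=1/(1+t)$, so that $s+ta=(s-a)+a/b$. Let $\nu$ be the convolution of $d\phi_i$ with the law $\mathcal N(0,s-a)$. Then

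$$\sqrt{1+t}\;\psi_i(s+ta)=\frac1{\sqrt{2\pi a}}\int e^{-bx^2/(2a)}\,d\nu(x).$$

Thus $\sqrt{1+t}\,f(t)$ is the Laplace transform, in $b$, of a positive measure. Since $\frac1{1+\rho}=(1-\theta_t)+\frac{\theta_t}{1+t}$, Hölder's inequality gives (4). ∎

## Appendix C: Width lower bounds

**Proof of Theorem 1.** For $\rho<1$, insert Proposition 2 at $t=\rho$ into (3).

Let $\rho\ge1$, and again put $b=1/(1+t)$. This substitution turns the two discs into half-planes, because

$$1-|t|^2=\frac{2\operatorname{Re}b-1}{|b|^2},\qquad1-\zeta^2=\frac{2(1+\rho)\operatorname{Re}b-1}{(1+\rho)^2|b|^2}.$$

Let $H(b)=b^{-3}f(1/b-1)$ and $\delta=1/(2L)<1$. Propositions 2 and 3 give

$$|H(b)|\le C\delta^{-3/2}\sqrt{\beta^3K}\,\|F\|_\circ\qquad\text{for }\operatorname{Re}b=\frac{1+\delta}2,$$

$$|H(b)|\le C\delta^{-3/2}\sqrt{\beta^3K\Xi/p}\;\|F\|_\circ\qquad\text{for }\operatorname{Re}b\ge\frac{1+\delta}{2(1+\rho)}.$$

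In particular, $H$ is bounded on the strip between the two lines. Apply Hadamard's three-lines theorem at $b=1/(1+\rho)$. The line $\operatorname{Re}b=(1+\delta)/2$ receives the weight

$$\frac{1-\delta}{(1+\delta)\rho}\ge\frac1\rho-2\delta .$$

Since $1\le\Xi/p\le e^{2L}$, we have $(\Xi/p)^{2\delta}\le e^2$. It follows that

$$f(\rho)^2\le C\beta^3L^3K\,(\Xi/p)^{1-1/\rho}\,\|F\|_\circ^2.\tag{12}$$

Inserting this into (3) completes the proof. ∎

**Proof of Theorem 2.** (a) Take $0<\zeta\le1/2$ and $t=\rho+(1+\rho)\zeta$. Then $1-\theta_t=\zeta/t\ge\zeta/(1+2\rho)$. In (4), bound $f(0)$ by Proposition 2 and $f(t)$ by the second inequality of Proposition 3. Neither bound involves $K$. By (3),

$$\mathcal R(F)\le C\beta^2\,p^{1-\theta_t}(1-\zeta^2)^{-(d+1)}\le C\beta^2\exp\Big(-\frac{\zeta L}{1+2\rho}+3d\zeta^2\Big).$$

Choose $\zeta=\min\{1/2,\ L/(6(1+2\rho)d)\}$.

(b) In (4), bound both $f(0)$ and $f(t)$ by Proposition 2, and apply (3).

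(c) Write $f=\sum_if_i$, where $f_i$ is the response of unit $i$ alone. A constant unit has $f_i=0$. Any other unit is a network with $K=\kappa=1$, so (12) gives

$$f_i(\rho)^2\le\beta^3e^{C\sqrt L}\,p^{1/\rho-1}\|F_i\|_\circ^2 .$$

Now use $f(\rho)^2\le K\sum_if_i(\rho)^2$, the first claim of Lemma 1, and (3). ∎

## Appendix D: Matching constructions

### Random directions

Let $\phi$ be an odd activation with mean slope $\psi$, and write $\|\phi\|_{(s)}$ for its norm in $L^2(\mathcal N_s)$. Draw $w_1,\dots,w_N$ independently and uniformly from the unit sphere of $\mathbb R^d$, and set

$$G(x)=\frac dN\sum_{i=1}^Nw_i\,\phi(w_i^Tx).$$

**Lemma 3 (Error of one block).** *Let $x\sim\mathcal N(0,sI_d)$, let $k\in\mathbb R$, and let $J\ge1$ be an integer. Averaging over $x$ and the directions,*

$$\frac{\mathbb E\|G(x)-kx\|^2}d\le s(\psi(s)-k)^2+s\sum_{j=1}^J\frac{(2s^2/d)^j}{j!}\,\psi^{(j)}(s)^2+\Big[\frac dN+\Big(\frac{2J+3}d\Big)^{J+1}\Big]\|\phi\|_{(s)}^2 .$$

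*Proof.* Let $\bar G$ be the mean of $G$ over the directions. The sampling variance is at most $(d^2/N)\|\phi\|_{(s)}^2$.

The linear Hermite component of $\bar G$ is $\psi(s)x$, and its even components vanish. Its component of degree $2j+1$ has squared norm $d^2\,\hat\phi_{2j+1}(s)^2\,\mathbb E\langle w,w'\rangle^{2j+2}$, where $w,w'$ are independent uniform directions. These moments decrease in $j$ and are at most $(2j+1)!!/d^{j+1}$. For $1\le j\le J$, substitute (5). For $j>J$, use the moment at $j=J+1$ and Parseval's identity. ∎

### Proof of Theorem 3

**Failure.** Part (a) follows from Theorem 2(a). For part (b) with $\rho\ge1$, use Theorem 2(c). For part (b) with $\rho<1$, use Theorem 2(b) with a fixed $t$ close to 1, since $\theta_t\to1/\alpha_{\rm tied}$ as $t\to1$. Part (c) follows from Theorem 1.

**Reduction to one block.** Now let the dictionary be orthogonal and let $d/L^2\to\infty$. Take $F(y)=\sum_gA_g^*\,G(A_g^{*T}y)$. Let $\mathcal E_{\rm on}$ and $\mathcal E_{\rm off}$ denote the left side of Lemma 3 at $(s,k)=(1+\rho,q)$ and $(s,k)=(1,0)$, respectively. By (2), some choice of directions succeeds provided that

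$$\mathcal E_{\rm on}+\mathcal E_{\rm off}/p\to0 .$$

We take $J=\lceil L\rceil$. Then $((2J+3)/d)^{J+1}$ is eventually smaller than every fixed power of $p$.

**The tied construction.** In one dimension, $\sigma_\tau$ is the soft threshold, and

$$w\,\sigma_\tau(w^Tx)=w\operatorname{ReLU}(w^Tx-\tau)+(-w)\operatorname{ReLU}(-w^Tx-\tau).$$

So if $\phi$ is a positive multiple of $\sigma_\tau$, then $F$ is a tied ReLU autoencoder with one common bias and width $2N\Gamma$.

Put $\bar\tau=\tau/\sqrt s$. The mean slope of $\sigma_\tau$ is $\psi_\tau(s)=\mathbb P(|\xi|>\bar\tau)$, and

$$\psi_\tau^{(j)}(s)=2(2s)^{-j}\,\mathrm{He}_{2j-1}(\bar\tau)\,\mathcal N_1(\bar\tau)\quad(j\ge1),\qquad\|\sigma_\tau\|_{(s)}^2\le2s\,e^{-\bar\tau^2/2}.\tag{13}$$

Let $\tau^2=2(1+\rho)aL$, where

$$a=\frac1\rho\ \text{ if }\rho\ge1,\qquad a=\frac1{2\rho}+\frac\varepsilon4\ \text{ if }\rho<1.$$

The identity $\mathrm{He}_l(\bar\tau)=\mathbb E(\bar\tau+\mathrm i\xi)^l$ gives $|\mathrm{He}_l(\bar\tau)|\le(\bar\tau+\sqrt l)^l$. Also $\mathcal N_1(\bar\tau)\le\bar\tau\,\psi_\tau(s)$ for $\bar\tau\ge1$. Hence, for $s\in\{1,1+\rho\}$ and $1\le j\le J$,

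$$|\psi_\tau^{(j)}(s)|\le(CL)^j\,\psi_\tau(s).$$

Choose $\phi=q\,\sigma_\tau/\psi_\tau(1+\rho)$, so that $\psi(1+\rho)=q$. The sum in Lemma 3 is then at most $\psi(s)^2(e^{CL^2/d}-1)=o(\psi(s)^2)$. Since $\psi_\tau(1+\rho)=p^{a+o(1)}$ and $\psi_\tau(1)=p^{(1+\rho)a+o(1)}$, we obtain

$$\mathcal E_{\rm on}+\frac{\mathcal E_{\rm off}}p\le o(1)+p^{2\rho a-1+o(1)}+\frac dN\Big(p^{-a+o(1)}+p^{-1-(1-\rho)a+o(1)}\Big).$$

We have $2\rho a>1$, and both $a$ and $1+(1-\rho)a$ are at most $\alpha_{\rm tied}+\varepsilon/4$. Thus $N=\lceil d\,p^{-\alpha_{\rm tied}-\varepsilon/2}\rceil$ suffices. This proves the success claim in (b). It also proves the one in (c) for $\rho\ge1$, where the two exponents agree.

**The untied construction for $\rho<1$.** We first design a smooth activation whose mean slope vanishes to high order at $s=1$. Let $r=\lceil3L/\log L\rceil$, so that $C^r=p^{-o(1)}$ and $r!=p^{-3+o(1)}$. Write

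$$\psi(s)=q\Big(\frac{1-e^{1-s}}{1-e^{-\rho}}\Big)^r=\sum_{l=0}^r\nu_l\,e^{-ls},\qquad\sum_l|\nu_l|\le C^r .$$

This is the mean slope of the odd function $\phi$ with $\phi'(x)=\sum_l\nu_l\cos(\sqrt{2l}\,x)$.

At $s=1$, the derivatives of $\psi$ of orders $0,\dots,r-1$ vanish, and $|\psi^{(j)}(1)|\le C^rr^j$ for all $j$. Since $r^2/d\to0$, the first two terms in Lemma 3 total at most $C^r/r!=o(p)$.

At $s=1+\rho$, we have $\psi(1+\rho+x)=q\,(1+b(1-e^{-x}))^r$ with $b=1/(e^\rho-1)$. Its Taylor coefficients are dominated by those of $e^{(1+b)rx}$. So the first two terms total at most $C(e^{Cr^2/d}-1)=o(1)$.

It remains to replace $\phi$ by a few ReLUs. We have

$$\phi=\phi'(0)\,\sigma_0+\int_0^\infty\phi''(\tau)\,\sigma_\tau\,d\tau,\qquad|\phi'|,\ |\phi''|\le C^r .$$

By (13), $\phi$ is therefore an average of functions $\pm V\sigma_\tau/\|\sigma_\tau\|_{(1+\rho)}$ for some $V\le C^r$.

The $2J+2$ numbers $\psi^{(j)}(s)$, with $0\le j\le J$ and $s\in\{1,1+\rho\}$, are bounded linear functionals of $\phi\in L^2(\mathcal N_{1+\rho})$. The mean of a bounded random vector in $\mathbb R^{2J+2}$ lies in the convex hull of its values. By Carathéodory's theorem, a convex combination $\tilde\phi$ of at most $2J+3$ of the functions above has the same $2J+2$ numbers. It also satisfies $\|\tilde\phi\|_{(s)}\le V$ for both values of $s$.

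Applying Lemma 3 to $\tilde\phi$ gives

$$\mathcal E_{\rm on}+\frac{\mathcal E_{\rm off}}p\le o(1)+\frac dN\,p^{-1-o(1)}.$$

Take $N=\lceil d\,p^{-1-\varepsilon/2}\rceil$. Each direction uses at most $4J+6$ ReLUs, so the total width is at most $m\,p^{-1-\varepsilon}$ for small $p$. ∎
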